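\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cd}{\operatorname{cd}_{0/1}}
\newcommand{\step}{\leftrightarrow}

\title{On 0/1 Circuits and Constant Circuit Diameter\\ for Proper Subgraph-Closed Graph Classes}
\author{Claude}
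\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circuit walks generalize walks along the edges of a polytope. In the polytopes of matchings, tours, and forests of a complete graph, any two extreme points are joined by a constant number of steps along \emph{0/1 circuits}, the circuits with entries in $\{0,\pm1\}$. Each known proof rests on explicit inequalities for the polytope at hand. We show that the phenomenon is general.

Let $\cG$ be a subgraph-closed class that omits some graph and contains graphs with arbitrarily many edges. We prove that, for all sufficiently large $n$, the convex hull of the edge sets of the $n$-vertex graphs in $\cG$ has circuit diameter at most $8$. The bound holds for the description by facets alone, and the walks use only 0/1 circuits and visit only extreme points. It applies, for example, to planar, bipartite, and triangle-free graphs, for which no complete list of facets is known.

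We also prove that, for every $n$, a subgraph-closed property of $n$-vertex graphs that excludes a graph with $m$ edges has circuit diameter at most $360m$. The linear dependence on $m$ is best possible.
\end{abstract}

\noindent\textbf{MSC codes:} 05C35, 52B05, 52B12, 90C27, 90C57

\section{Introduction}\label{sec:intro}

The \emph{circuits} of a polytope are the directions that its edges can take when the facets are translated. A circuit walk moves along such directions, each time as far as feasibility allows. The \emph{circuit diameter}, introduced by Borgwardt, Finhold, and Hemmecke \cite{bfh}, is the number of steps needed to get from any extreme point to any other. The general upper bounds on it grow with the size of the polytope. Dadush, Koh, Natura, and V\'egh \cite{dknv} gave a bound in terms of the circuit imbalance, and Natura \cite{natura} proved the bound $O(q^2\log q)$ for standard-form polyhedra with $q$ equations. For a 0/1 polytope, Naddef's theorem \cite{naddef} bounds even the combinatorial diameter by the dimension.

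A few polytopes are known to do far better. Kafer, Pashkovich, and Sanit\`a \cite{kps} showed that, for large $n$, the matching polytope of $K_n$ has circuit diameter $2$, and that the perfect matching and traveling salesman polytopes have circuit diameter $1$. Borgwardt, Crawford, Kafer, Lee, and Morrison \cite{bcklm} proved the bound $7$ for the forest polytope of $K_n$, and the bound $9$ for the forest polytope of any graph when it is described by all rank inequalities. These walks use only circuits with entries in $\{0,\pm1\}$, although matchings and forests also have circuits with exponentially large entries \cite{bcklm}. This led the authors of \cite[Section~5]{bcklm} to ask for conditions under which the 0/1 circuits alone give short walks.

We give such a condition. Matchings and forests are both classes of graphs that are closed under taking subgraphs, and every such class has a polytope. Other examples are the planar subgraph polytope \cite{jm}, the bipartite subgraph polytope \cite{bgm}, and the polytope of triangle-free graphs. Linear optimization over these three is NP-hard, so a usable list of all their facets is not expected to exist \cite{kp}.

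This is the main difficulty, because circuits are defined through the facets. Valid inequalities are no substitute: a redundant inequality can create new circuits and change the answer. For instance, the forest polytope of a tree is a cube. Its circuit diameter is at most $9$ with respect to all rank inequalities, but equals its dimension with respect to its facets. We therefore have to construct facets for an arbitrary class. It turns out that we only need to know a few coefficients of each, and that these can be read off from one carefully chosen forbidden graph.

Section \ref{sec:prelim} fixes the terminology, and Section \ref{sec:contributions} describes the results.

\subsection{Preliminaries}\label{sec:prelim}

For a subset $X$ of a finite set $E$, let $\chi(X)\in\{0,1\}^E$ be its characteristic vector. For $\va\in\R^E$ we write $\va(X)=\sum_{e\in X}\va(e)$. We abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ by $X+e$ and $X-e$. Let $P=\{\vx\in\R^E:B\vx\le\vd\}$ be a full-dimensional rational polytope.

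\begin{definition}[Circuits]\label{def:circuit}
A nonzero integer vector $\vg$ with coprime entries is a \textbf{circuit} of the system $B\vx\le\vd$ if no $\vy\ne\mathbf 0$ satisfies $\supp(B\vy)\subsetneq\supp(B\vg)$. It is a \textbf{0/1 circuit} if $\vg\in\{0,\pm1\}^E$. The \textbf{circuits of $P$} are those of a system with exactly one inequality for each facet.
\end{definition}

\begin{definition}
A \textbf{circuit walk} with $k$ steps is a sequence $\vx_0,\dots,\vx_k$ in $P$ with $\vx_{i+1}=\vx_i+\epsilon_i\vg_i$, where $\vg_i$ is a circuit and $\epsilon_i>0$ is as large as possible subject to $\vx_{i+1}\in P$. The \textbf{circuit diameter} is the least $k$ such that every extreme point can be reached from every other in at most $k$ steps.
\end{definition}

Unless stated otherwise, we use the circuits of $P$. They remain circuits when redundant inequalities are added, so our upper bounds hold for every description of $P$.

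An \emph{independence system} on $E$ is a family $\cI\subseteq 2^E$ that is closed under taking subsets and contains all singletons. Its sets are called \emph{members}, and an \emph{obstruction} is an inclusion-minimal non-member. Let
\[
P(\cI)=\operatorname{conv}\{\chi(X):X\in\cI\}.
\]
This polytope contains $\mathbf 0$ and all unit vectors. Hence it is full-dimensional, and each inequality $\vx(e)\ge0$ defines a facet.

\begin{definition}
For members $X,Z$ of $\cI$, write $X\step Z$ if $\chi(Z)-\chi(X)$ is a circuit of $P(\cI)$. A sequence $X_0\step X_1\step\cdots\step X_k$ is an \textbf{integral walk} with $k$ steps. We denote by $\cd(\cI)$ the least $k$ such that any two members are joined by an integral walk with at most $k$ steps.
\end{definition}

The line through two extreme points meets the polytope exactly in the segment between them. So an integral walk is a circuit walk in both directions, and $\cd(\cI)$ is an upper bound on the circuit diameter of $P(\cI)$.

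When $E$ is the edge set of the complete graph on a set $V$ of $n$ vertices, we call the subsets $X\subseteq E$ \emph{graphs}. We write $V(X)$ for the set of ends of edges of $X$; the other vertices of $V$ are \emph{isolated} in $X$. Two edges are \emph{disjoint} if they have no common end, and \emph{adjacent} if they have exactly one.

\begin{definition}
A \textbf{monotone graph property} is an independence system on the edge set of a complete graph that is invariant under all permutations of the vertices.
\end{definition}

Requiring the singletons to be members only omits the property $\{\emptyset\}$, whose polytope is a point. For a class $\cG$ of finite graphs that is closed under isomorphism and under taking subgraphs, $\cG_n$ denotes the family of edge sets of the graphs in $\cG$ with vertex set $\{1,\dots,n\}$. The class is \emph{proper} if it does not contain all graphs.

\subsection{Contributions}\label{sec:contributions}

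We study the following form of the question from \cite{bcklm}.

\begin{question}
For which subgraph-closed classes $\cG$ does a bounded number of steps along 0/1 circuits join any two extreme points of $P(\cG_n)$?
\end{question}

The class of all graphs is not one of them, since its polytope is a cube. We show that it is the only exception, and that a single constant serves for nearly all other classes. Our main result, Theorem \ref{thm:main}, states that
\[
\cd(\cP)\le 8
\]
for every monotone graph property $\cP$ that excludes a graph with $m$ edges and contains a graph with at least $10^{40m^2}$ edges. Consequently, if $\cG$ is proper and contains graphs with arbitrarily many edges, then $P(\cG_n)$ has circuit diameter at most $8$ for all large $n$ (Corollary \ref{cor:classes}). In contrast, the combinatorial diameter for planar, bipartite, or triangle-free graphs is at least $n/2$ (Proposition \ref{prop:combinatorial}). For matchings and forests of $K_n$, the specific constants in \cite{kps,bcklm} are smaller than $8$.

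Under the same assumptions, and given enough isolated vertices, Theorem \ref{thm:host} gives a walk of at most $13$ steps that stays inside the two graphs being joined. This yields a version for arbitrary host graphs, with the description inherited from a large complete graph. It contains the bound $9$ for forests from \cite{bcklm} as a special case.

In Theorem \ref{thm:linear} we drop the assumption that $\cP$ has a large member. For every $n$, a monotone graph property that excludes a graph with $m$ edges satisfies $\cd(\cP)\le360m$. Proposition \ref{prop:lower} shows that this is tight up to the constant factor, so some assumption of this kind is needed in Theorem \ref{thm:main}. The linear bound comes from Theorem \ref{thm:general}, which needs no symmetry. It also applies to connected matroids without large dependent minimal sets, and to properties of hypergraphs and digraphs that have a small obstruction with two disjoint edges.

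The steps we use exchange one edge for many. Such steps, and the device of repeatedly removing and restoring a fixed edge, are taken from \cite[Section~4.3]{bcklm}. The idea of tying two distant edges together by a facet that meets the support nowhere else appears in \cite{kps}. We obtain facets by classical sequential lifting \cite{padberg,nt,wolsey}. The new ingredient is Lemma \ref{lem:gadget}, which finds a suitable starting inequality in an arbitrary property by minimizing an exponential function of the degrees over the forbidden graphs.

\section{0/1 Circuits from Lifted Facets}\label{sec:lifting}

Throughout this section, $\cI$ is an arbitrary independence system on $E$.

\subsection{Exchange Vectors and Frames}

For $e\in E$ and $Y\subseteq E-e$, define the \emph{exchange vector}
\[
\vg(e,Y)=\chi(\{e\})-\chi(Y).
\]
One facet for each element of $Y$ is enough to certify that it is a circuit.

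\begin{lemma}\label{lem:certificate}
Suppose that for every $f\in Y$ there is a facet $\va^\top\vx\le b$ of $P(\cI)$ with $\va(e)=\va(f)=1$ and $\va(h)=0$ for all $h\in Y-f$. Then $\vg(e,Y)$ is a circuit. In particular, every unit vector is a circuit.
\end{lemma}

\begin{proof}
Let $\vg=\vg(e,Y)$ and suppose that $\supp(B\vy)\subseteq\supp(B\vg)$. The nonnegativity rows show that $\vy$ vanishes outside $Y+e$. The facet normal given for $f$ is orthogonal to $\vg$, hence to $\vy$, and so $\vy(f)=-\vy(e)$. Thus $\vy$ is a multiple of $\vg$.
\end{proof}

We get these facets from cardinality inequalities that hold once some elements are fixed.

\begin{definition}[Frames]\label{def:frame}
Let $C,A\subseteq E$ be disjoint, with $A\neq\emptyset$, and let $r$ be a positive integer. Call $T\subseteq A$ \textbf{tight} if $|T|=r$ and $C\cup T\in\cI$. The triple $(C,A,r)$ is a \textbf{frame} if
\begin{enumerate}
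\item every $T\subseteq A$ with $C\cup T\in\cI$ satisfies $|T|\le r$, and
\item the characteristic vectors of the tight sets span $\R^A$.
\end{enumerate}
An element $h\notin C\cup A$ is \textbf{free} if $(C\cup T)+h\in\cI$ for some tight set $T$.
\end{definition}

The next lemma is sequential lifting \cite{padberg,nt,wolsey}. We include the proof because we need the bound on the right-hand side.

\begin{lemma}\label{lem:lift}
For every frame $(C,A,r)$ there is a facet $\va^\top\vx\le b$ of $P(\cI)$ with nonnegative integer coefficients such that $\va$ equals $1$ on $A$, $\va$ vanishes on all free elements, and
\[
b\le r+|C|\,(|A|-r).
\]
\end{lemma}

\begin{proof}
For $A\subseteq D\subseteq E$, let $\cI_D=\{X\subseteq D:X\cup(C\setminus D)\in\cI\}$. We enlarge $D$ one element at a time. We maintain nonnegative integers $\va(e)$ for $e\in D$ and an integer $b$ such that $\va(X)\le b$ for all $X\in\cI_D$, with equality for $|D|$ sets whose characteristic vectors are affinely independent. By Definition \ref{def:frame}, we can start with $D=A$, $\va=\mathbf 1$, and $b=r$.

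First we add the elements $c\in C$. Let
\[
b'=\max\{\va(X):X\subseteq D,\ X\in\cI_{D+c}\}.
\]
We have $b'\ge b$, since $\cI_D\subseteq\cI_{D+c}$. Set $\va(c)=b'-b$ and take $b'$ as the new right-hand side. The sets of $\cI_{D+c}$ that contain $c$ are the sets $X+c$ with $X\in\cI_D$, so the new inequality is valid. Equality holds for the $|D|$ earlier sets with $c$ added, and for a maximizer, which does not contain $c$. These sets are affinely independent. The difference $\va(D)-b$ is not changed by this operation, so it stays equal to $|A|-r$. As $b'\le\va(D)$, we get $\va(c)\le|A|-r$. Once all of $C$ has been added, we therefore have $b=r+\va(C)\le r+|C|(|A|-r)$.

Then we add the remaining elements $h$, keeping $b$ fixed and setting
\[
\va(h)=b-\max\{\va(X):X\subseteq D,\ X+h\in\cI\}\ge0.
\]
The maximum exists because $\{h\}\in\cI$. The inequality stays valid. Equality holds for the $|D|$ earlier sets and for a maximizer with $h$ added, and these are again affinely independent.

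When $D=E$ we have a facet. Every tight set $T$ satisfies $\va(C\cup T)=b$, so $(C\cup T)+h\in\cI$ forces $\va(h)=0$.
\end{proof}

We use two kinds of frames. The second is an odd-cycle inequality \cite{padberg}.

\begin{lemma}\label{lem:frames}
\leavevmode
\begin{enumerate}
\item If $F$ is an obstruction, then $(\emptyset,F,|F|-1)$ is a frame. Its tight sets are the sets $F-e$ with $e\in F$.
\item Let $A=\{e_1,\dots,e_{2r+1}\}$ with $r\ge1$ and indices taken modulo $2r+1$, and let $C$ be disjoint from $A$. Put $T_i=\{e_i,e_{i+2},\dots,e_{i+2r-2}\}$. If $C\cup\{e_i,e_{i+1}\}\notin\cI$ and $C\cup T_i\in\cI$ for all $i$, then $(C,A,r)$ is a frame.
\end{enumerate}
\end{lemma}

\begin{proof}
For any set $A$ with $|A|\ge2$, the vectors $\chi(A-e)$ with $e\in A$ span $\R^A$. This proves the first claim. For the second, a subset of $A$ with more than $r$ elements contains two consecutive ones, and $\chi(T_i)+\chi(T_{i+1})=\chi(A-e_{i-1})$.
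\end{proof}

Our walks are assembled from the following two moves.

\begin{lemma}\label{lem:moves}
Let $X\in\cI$.
\begin{enumerate}
\item \textup{(Insertion)} For every $e\notin X$ there is a set $X_0\subseteq X$ with $X_0+e\in\cI$ and $X\step X_0+e$.
\item \textup{(Deletion)} If $e\in X$, $Y\subseteq X-e$, and $\vg(e,Y)$ is a circuit, then $X\step X-e\step X\setminus Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For insertion, choose $X_0\subseteq X$ maximal with $X_0+e\in\cI$, and let $Y=X\setminus X_0$. For each $f\in Y$, maximality shows that $(X_0,\{e,f\},1)$ is a frame with tight sets $\{e\}$ and $\{f\}$. Every $h\in Y-f$ is free, because $X_0+f+h\subseteq X$. By Lemmas \ref{lem:lift} and \ref{lem:certificate}, $\vg(e,Y)$ is a circuit. For deletion, the first step is along a unit vector and the second is along $\vg(e,Y)$.
\end{proof}

\subsection{Facets with a Small Right-Hand Side}

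A facet with nonnegative integer coefficients and a small right-hand side meets every member in few elements. This alone gives short walks, even if we do not know which coefficients vanish.

\begin{theorem}\label{thm:general}
Let $e\in E$, let $S\subseteq E-e$, and let $b$ be a positive integer. Suppose that for each $f\in S$ there is a facet of $P(\cI)$ with nonnegative integer coefficients, with coefficient $1$ on both $e$ and $f$, and with right-hand side at most $b$. Then from every $X\in\cI$ there is an integral walk with fewer than $4b$ steps to a member $Z$ with $e\in Z\subseteq(X\setminus S)+e$.
\end{theorem}

\begin{proof}
After at most one insertion step we may assume that $e\in X$. If $X\cap S=\emptyset$, we are done. Otherwise, for $f\in X\cap S$ let $\va_f$ be the normal of the given facet. Draw an arc from $f$ to each $h\in(X\cap S)-f$ with $\va_f(h)>0$. We have $\va_f(X)\le b$, and $e$ and $f$ together contribute $2$. So $b\ge 2$, and all out-degrees are at most $b-2$.

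Every nonempty subgraph of the underlying undirected graph thus has a node of degree at most $2b-4$. Greedy coloring partitions $X\cap S$ into at most $2b-3$ sets that contain no arc. For each such set $Y$, Lemma \ref{lem:certificate} shows that $\vg(e,Y)$ is a circuit. We delete these sets one after another, using two steps for each. The total is at most $1+2(2b-3)<4b$.
\end{proof}

\begin{corollary}\label{cor:matroid}
Suppose there is an element $e$ such that every other element lies with $e$ in an obstruction of size at most $m$. Then $\cd(\cI)<8m$.
\end{corollary}

\begin{proof}
By Lemmas \ref{lem:lift} and \ref{lem:frames}, Theorem \ref{thm:general} applies with $S=E-e$ and $b=m$. It joins every member to $\{e\}$.
\end{proof}

In a connected matroid, any two elements lie in a common obstruction \cite{oxley}. So Corollary \ref{cor:matroid} applies to every connected matroid on at least two elements, with $m$ the size of its largest obstruction.

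\begin{corollary}\label{cor:hypergraph}
Let $E$ be the set of all $k$-element subsets of a set $V$ with $|V|\ge k(k+1)$, and let $\cI$ be invariant under all permutations of $V$. Suppose $P(\cI)$ has a facet $\va^\top\vx\le b$ with nonnegative integer coefficients that has coefficient $1$ on two disjoint $k$-sets. Then $\cd(\cI)<8(k+1)b$. In particular, $\cd(\cI)<8(k+1)m$ if some obstruction of size $m$ contains two disjoint $k$-sets.
\end{corollary}

\begin{proof}
Fix pairwise disjoint $e_1,\dots,e_{k+1}\in E$, and let $S_i$ consist of the $k$-sets disjoint from $e_i$. By symmetry, Theorem \ref{thm:general} applies to each pair $(e_i,S_i)$. Starting from any member, apply it for $i=1,\dots,k+1$ in turn. Every $k$-set lies in some $S_i$, and $e_1,\dots,e_k\in S_{k+1}$. So the walk ends at $\{e_{k+1}\}$, after fewer than $4(k+1)b$ steps. The last claim follows from Lemmas \ref{lem:lift} and \ref{lem:frames}.
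\end{proof}

The same proof works when $E$ consists of the ordered $k$-tuples of distinct vertices. For example, the directed $4$-cycle is an obstruction to acyclicity. So the acyclic subgraph polytope \cite{gjr} of a complete digraph on at least $6$ vertices has circuit diameter less than $72$.

\section{Monotone Graph Properties with a Large Member}\label{sec:main}

In this section $\cP$ is a monotone graph property on $n$ vertices, and we assume that
\begin{equation}\label{eq:gap}
\text{some graph with $m$ edges is not in $\cP$, and some member of $\cP$ has at least $10^{40m^2}$ edges.}
\end{equation}
Then $m\ge2$ and $n>10^{20m^2}$. We set
\[
W=10^{2m}\qquad\text{and}\qquad K=W^2.
\]
We have made no attempt to optimize these numbers. To get a bound that does not depend on $m$, we must control the zero coefficients of our facets.

\subsection{Frames from a Lightest Forbidden Graph}

\begin{definition}[Gadgets]
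A frame $(C,A,r)$ of $\cP$ is a \textbf{gadget} if there is an edge $uv\in A$ such that
\begin{enumerate}
\item $A$ contains an edge disjoint from $uv$, and an edge $uv'$ with $v'\ne v$, and
\item every edge with no end in $V(C\cup A)$ is free, and so is every edge that joins $u$ or $v$ to a vertex outside $V(C\cup A)$.
\end{enumerate}
Its \textbf{order} is $|V(C\cup A)|$.
\end{definition}

One configuration will be used twice. The \emph{heptagon} has vertex set $\Z_7$ and edge sets
\[
A=\{\{i,i+1\}:i\in\Z_7\},\qquad C=\{\{i,i+2\}:i\in\Z_7\};
\]
see Figure \ref{fig:frames}. If three numbers from $\{\pm1,\pm2\}$ sum to $0$ modulo $7$, then they sum to $0$, and so they are $\pm(1,1,-2)$ up to order. Hence the triangles of $C\cup A$ are exactly those formed by two adjacent edges of $A$ and the edge of $C$ that joins their other ends.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[vx/.style={circle,draw,fill=white,inner sep=1.8pt}]
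\foreach \i in {0,...,6} {\coordinate (a\i) at ({90+360*\i/7}:1.35);}
\draw[thick] (a0)--(a1)--(a2)--(a3)--(a4)--(a5)--(a6)--cycle;
\draw[dashed] (a0)--(a2)--(a4)--(a6)--(a1)--(a3)--(a5)--cycle;
\foreach \i in {0,...,6} {\node[vx] at (a\i) {};}
\begin{scope}[xshift=5cm]
\foreach \i in {0,...,4} {
  \coordinate (b\i) at ({90+72*\i}:0.75);
  \coordinate (c\i) at ({90+72*\i}:1.45);
  \draw[dashed] (b\i)--(c\i);}
\draw[thick] (b0)--(b1)--(b2)--(b3)--(b4)--cycle;
\foreach \i in {0,...,4} {\node[vx] at (b\i) {}; \node[vx] at (c\i) {};}
\draw[dashed] (2.2,-0.5)--(2.7,0.5)--(3.2,-0.5);
\node[vx] at (2.2,-0.5) {}; \node[vx] at (2.7,0.5) {}; \node[vx] at (3.2,-0.5) {};
\end{scope}
\end{tikzpicture}
\caption{Two frames from the proof of Lemma \ref{lem:gadget}, with $A$ solid and $C$ dashed. Left: the heptagon. Right: Case 3, when $F$ consists of a star with three edges and a star with two edges.}
\label{fig:frames}
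\end{figure}

\begin{lemma}\label{lem:gadget}
Under assumption \eqref{eq:gap}, $\cP$ has a gadget of order at most $W$, or a matching with $t$ edges is an obstruction for some $t$ with $2\le t\le W/20$.
\end{lemma}

\begin{proof}
Define the \emph{weight} of a graph $X$ by
\[
\Phi(X)=\sum_{z\in V(X)}10^{\deg_X(z)}.
\]
Deleting an edge strictly decreases the weight, and $|V(X)|\le\Phi(X)/10$. A graph with $m$ edges has weight at most $2m\cdot10^m\le W$.

If the triangle is a member of $\cP$, call every graph \emph{admissible}. Otherwise, call the triangle-free graphs admissible. In both cases a graph stays admissible when we delete an edge, or add an edge at an isolated vertex.

\medskip
\noindent\textbf{Case 1:} \emph{Every admissible graph of weight at most $W$ is a member.}
The excluded graph with $m$ edges is then not admissible, so the triangle is not a member. Let $A$ and $C$ form a heptagon. Two adjacent edges of $A$ together with $C$ contain a triangle. Let $z$ be any of the seven vertices, and let $T$ be the maximum matching of $A$ that misses $z$. Let $h$ be an edge that has no end in the heptagon, or that joins $z$ to a vertex outside it. Then $(C\cup T)+h$ is triangle-free and has weight at most $7\cdot10^3+20\le W$, so it is a member. By Lemma \ref{lem:frames}, $(C,A,3)$ is a frame, and all such edges $h$ are free. It is therefore a gadget of order $7$.

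\medskip
In the remaining cases, let $F$ be an admissible non-member of minimum weight. Then $\Phi(F)\le W$, and
\begin{equation}\label{eq:lighter}
\text{every admissible graph of weight less than $\Phi(F)$ is a member.}
\end{equation}
In particular $F$ is an obstruction. It is not a triangle, since the triangle is either a member or not admissible. We count a single edge as a star.

\medskip
\noindent\textbf{Case 2:} \emph{Some component $Q$ of $F$ is not a star.}
We show that the frame $(\emptyset,F,|F|-1)$ is a gadget. Its order is at most $W/10$.

Some edge $uv$ of $Q$ is disjoint from another edge of $F$. This is clear if $F\ne Q$. If $F=Q$, it holds because a graph without two disjoint edges is a star or a triangle. Since $Q$ is connected and has more than one edge, we can name the ends so that $u$ lies on a second edge.

Let $z$ be any vertex of $Q$. As $Q$ is not a star, $z$ has a neighbor $y$ of degree $d\ge2$. Let $h$ be an edge that has no end in $V(F)$, or that joins $z$ to a vertex outside $V(F)$. In passing from $F$ to $F-zy+h$, the degree of $y$ drops by one, no degree in $V(F)$ rises, and at most two new vertices of degree $1$ appear. Hence
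\[
\Phi(F-zy+h)\le\Phi(F)-(10^d-10^{d-1})+20<\Phi(F).
\]
This graph is admissible, so it is a member by \eqref{eq:lighter}. Thus $h$ is free.

\medskip
\noindent\textbf{Case 3:} \emph{All components of $F$ are stars, and one of them has $\Delta+1\ge2$ edges.}
Let $F_0$ be $F$ without this component. Let $A$ be a $5$-cycle on vertices outside $V(F_0)$. Let $C$ consist of $F_0$ and of $\Delta-1$ pendant edges at each vertex of the cycle, all with distinct new leaves. This is the configuration behind a blossom inequality \cite{edmonds65}. It has at most $5|V(F)|\le W$ vertices.

Two adjacent edges of $A$ together with $C$ contain a copy of $F$. Let $z$ be a vertex of the cycle, and let $T$ be the maximum matching of $A$ that misses $z$. Let $h$ be an edge that has no end in $V(C\cup A)$, or that joins $z$ to a vertex outside $V(C\cup A)$. The graph $(C\cup T)+h$ is a forest, so it is admissible. In it, the five cycle vertices have degree at most $\Delta$, and there are fewer than $5\Delta$ further vertices outside $V(F_0)$, all of degree $1$. Since $50\Delta\le5\cdot10^\Delta$, we get
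\[
\Phi\bigl((C\cup T)+h\bigr)\le\Phi(F_0)+5\cdot10^\Delta+50\Delta\le\Phi(F_0)+10^{\Delta+1}<\Phi(F).
\]
So this graph is a member by \eqref{eq:lighter}. By Lemma \ref{lem:frames}, $(C,A,2)$ is a frame, and all such edges $h$ are free. It is therefore a gadget.

\medskip
\noindent\textbf{Case 4:} \emph{$F$ is a matching with $t$ edges.}
Then $20t=\Phi(F)\le W$, and $t\ge2$ because single edges are members.
\end{proof}

\subsection{Exchange Circuits}

We can now describe a large family of 0/1 circuits in terms that do not refer to any facets.

\begin{theorem}\label{thm:exchange}
Assume \eqref{eq:gap}. Let $Y\in\cP$, and let $e\notin Y$ be an edge such that $Y+e$ has at least $K$ isolated vertices. If $e$ is disjoint from all edges of $Y$, or if $Y+e$ is a star, then $\vg(e,Y)$ is a circuit of $P(\cP)$.
\end{theorem}

\begin{proof}
Fix $f\in Y$. By Lemma \ref{lem:certificate}, it suffices to find a facet with coefficient $1$ on $e$ and $f$ and coefficient $0$ on $Y-f$. Let $R$ be the set of ends of $e$ and $f$. Under either hypothesis, $f$ is the only edge of $Y$ with both ends in $R$. We follow the two alternatives of Lemma \ref{lem:gadget}.

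\medskip
\noindent\textbf{Case 1:} \emph{There is a gadget $(C,A,r)$ of order at most $W$.}
Permuting the vertices turns gadgets into gadgets. So we may assume that $uv=f$, that $e\in A$, and that every vertex of $V(C\cup A)\setminus R$ is isolated in $Y+e$. In the star case we also take $u$ to be the center. An edge $h\in Y-f$ then has at most one end in $V(C\cup A)$, and such an end is $u$ or $v$. So $h$ is free, and Lemma \ref{lem:lift} gives the facet.

\medskip
\noindent\textbf{Case 2:} \emph{A matching with $t$ edges is an obstruction, where $2\le t\le W/20$.}
We first find a facet $\va^\top\vx\le b$ with nonnegative integer coefficients, $\va(e)=\va(f)=1$, and $b<3t$. If $e$ and $f$ are disjoint, apply Lemma \ref{lem:lift} to the frame of a matching with $t$ edges that contains both.

If $e$ and $f$ are adjacent, take a $5$-cycle $A$ through them and a matching $C$ with $t-2$ edges on other vertices. Suppose first that $C+e+f\notin\cP$. Then this graph contains an obstruction with at most $t$ edges. The obstruction contains both $e$ and $f$, since matchings with fewer than $t$ edges are members, and we apply Lemma \ref{lem:lift} to its frame. Suppose now that $C+e+f\in\cP$. Number the vertices of the cycle $1,\dots,5$ in order and list its edges as $12,34,51,23,45$. Edges that are cyclically consecutive in this list are disjoint, so with $C$ they form a non-member. The other pairs are adjacent, so with $C$ they form a copy of $C+e+f$. Hence $(C,A,2)$ is a frame by Lemma \ref{lem:frames}, and Lemma \ref{lem:lift} gives $b\le2+3(t-2)<3t$.

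Next we move the support $H$ of $\va$ away from $Y-f$. The ends of a maximal matching show that every member has a vertex cover of size at most $2t-2$. By \eqref{eq:gap}, some member has at least $6t^2$ edges, and hence a vertex of degree at least $3t$. So all stars with $3t$ edges are members. Since $b<3t$, the graph $H$ has maximum degree less than $3t$.

Choose a vertex cover $U$ of $Y$ with $R\subseteq U\subseteq V(Y+e)$ and $|U|\le2t+2\le3t$. We define a permutation $\pi$ of $V$ in three stages.
\begin{enumerate}
\item Let $\pi$ fix each vertex of $R$. Map the vertices of $U\setminus R$ one at a time to vertices that are neither equal nor $H$-adjacent to an earlier image. At most $9t^2<n$ vertices are ruled out at any time.
\item Let $N$ be the set of vertices outside $\pi(U)$ that have an $H$-neighbor in $\pi(U)$. Since $|N|\le9t^2\le K$, we can choose the preimages of the vertices of $N$ among the isolated vertices of $Y+e$.
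\item Extend $\pi$ arbitrarily.
\end{enumerate}
Suppose that $h\in Y$ and $\pi(h)\in H$. One end of $h$ lies in $U$. The other end is not isolated, so its image is not in $N$, and it must lie in $U$ as well. By the first stage, both ends lie in $R$, and so $h=f$.

By symmetry, the coefficients $h\mapsto\va(\pi(h))$ define a facet. They equal $1$ on $e$ and $f$ and vanish on $Y-f$, as required.
\end{proof}

\subsection{Constant Circuit Diameters}

By Theorem \ref{thm:exchange}, a member with many isolated vertices can be exchanged for a single edge in one step. It remains to split an arbitrary member into two such parts.

\begin{theorem}\label{thm:main}
Let $\cP$ be a monotone graph property that excludes a graph with $m$ edges and contains a graph with at least $10^{40m^2}$ edges. Then $\cd(\cP)\le8$. In particular, $P(\cP)$ has circuit diameter at most $8$.
\end{theorem}

\begin{proof}
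Let $X,X'\in\cP$. Neither contains a clique on $2m$ vertices, as such a clique contains a copy of every graph with $m$ edges. Color each edge of $K_n$ according to whether it lies in $X$, in $X'\setminus X$, or in neither. The multinomial bound on Ramsey numbers \cite{gg} gives $R(p,p,s)\le(2p+s)^{2p}$. With $p=2m$ and $s=2K+4$, this is at most $(10^{5m})^{4m}<n$. So there is a set of $2K+4$ vertices that spans no edge of $X\cup X'$. Split it into sets $I_1$ and $I_2$ of size $K+2$, and choose an edge $e_1$ inside $I_1$ and an edge $e_2$ inside $I_2$.

We join $X$ to $\{e_2\}$ in four steps. By Lemma \ref{lem:moves}, there is a set $X_0\subseteq X$ with $X\step X_0+e_1$. Let $Y_1$ consist of the edges of $X_0$ with no end in $I_1$, and let $Y_2=X_0\setminus Y_1$. We claim that
\[
X\ \step\ X_0+e_1\ \step\ X_0\ \step\ Y_2+e_1\ \step\ \{e_2\}.
\]
The graphs $X_0$, $Y_1$, and $Y_2+e_1$ are members, since they are contained in $X_0+e_1$. The second step is along a unit vector. The third is along $\vg(e_1,Y_1)$. No edge of $Y_1$ meets $I_1$, so this is a circuit by Theorem \ref{thm:exchange}. The fourth is along $\vg(e_2,Y_2+e_1)$. Every edge of $Y_2$ has an end in $I_1$, and $I_1\cup I_2$ spans no edge of $X$. So no edge of $Y_2+e_1$ meets $I_2$, and Theorem \ref{thm:exchange} applies again.

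The same construction joins $X'$ to $\{e_2\}$ in four steps, and integral walks are reversible.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $\cG$ be a proper subgraph-closed class that contains graphs with arbitrarily many edges. Then $\cd(\cG_n)\le8$ for all sufficiently large $n$.
\end{corollary}

\begin{proof}
Let $G_0\notin\cG$ have $n_0$ vertices and $m$ edges. Put $M=10^{40m^2}$ and let $n\ge\max\{n_0,2M\}$. A copy of the edge set of $G_0$ is not in $\cG_n$. On the other hand, $\cG$ contains a graph with at least $n$ vertices and at least $M$ edges, and this graph has a subgraph with exactly $n$ vertices and $M$ edges. So $\cG_n$ is a monotone graph property to which Theorem \ref{thm:main} applies.
\end{proof}

For the familiar classes, walks along edges are much longer.

\begin{proposition}\label{prop:combinatorial}
Let $\cP$ be any monotone graph property on $n\ge2$ vertices such that $X+h\in\cP$ whenever $X\in\cP$ and $h$ has an end outside $V(X)$. Then $P(\cP)$ has combinatorial diameter at least $n/2$. This applies to planar, bipartite, and triangle-free graphs.
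\end{proposition}

\begin{proof}
Let $\chi(X)$ and $\chi(Z)$ be adjacent extreme points, and suppose that $h\in Z$ has an end outside $V(X)$. Since $\chi(X)+\chi(Z)=\chi(X+h)+\chi(Z-h)$, adjacency forces $Z=X+h$. Thus a step along an edge of $P(\cP)$ increases $|V(X)|$ by at most $2$. Both the empty graph and a spanning tree are members.
\end{proof}

The walk in Theorem \ref{thm:main} uses two edges outside $X\cup X'$. This can be avoided if there are enough isolated vertices.

\begin{theorem}\label{thm:host}
Assume \eqref{eq:gap}, and let $X,X'\in\cP$ be such that $X\cup X'$ has at least $K$ isolated vertices. Then $X$ and $X'$ are joined by an integral walk with at most $13$ steps, each of whose graphs is contained in $X$ or in $X'$. If each of $X$ and $X'$ is empty or has a vertex of degree $1$, then $9$ steps suffice.
\end{theorem}

\begin{proof}
Suppose that $X\ne\emptyset$ and choose $e=pq\in X$. Partition $X-e$ into the edges disjoint from $e$, the edges at $p$, and the edges at $q$. By Theorem \ref{thm:exchange} and Lemma \ref{lem:moves}, each nonempty part can be deleted in two steps. This leads to $\{e\}$ in at most $6$ steps, and in at most $4$ if we can choose $p$ of degree $1$. We treat $X'$ in the same way. Finally, two distinct subgraphs of $X\cup X'$ with at most one edge each are one step apart, again by Theorem \ref{thm:exchange}.
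\end{proof}

To apply this to a host graph $G$, let $\cG$ be as in Corollary \ref{cor:classes} and also closed under adding isolated vertices. Regard $G$ as a subgraph of $K_n$, with $n$ so large that \eqref{eq:gap} holds for $\cG_n$ and at least $K$ vertices lie outside $G$. Restricting the facet inequalities of $P(\cG_n)$ to the coordinates in $E(G)$ gives a possibly redundant description of the polytope of subgraphs of $G$ in $\cG$. By Definition \ref{def:circuit}, a circuit of $P(\cG_n)$ supported in $E(G)$ is a circuit of this description. So the description has circuit diameter at most $13$, for every $G$. For forests, its nonzero rows are those of the rank and nonnegativity inequalities \cite{edmonds71}, and we recover the bound $9$ of \cite{bcklm}.

\section{A Linear Bound for All Monotone Graph Properties}\label{sec:linear}

We now drop assumption \eqref{eq:gap}. The excluded graph may be large compared to $n$, and the members may all be small.

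\begin{theorem}\label{thm:linear}
Let $\cP$ be a monotone graph property, on any number of vertices, that excludes a graph with $m$ edges. Then $\cd(\cP)\le360m$.
\end{theorem}

\begin{proof}
We may assume that $m\ge2$ is the least number of edges of a non-member. If $n<20$, then steps along unit vectors lead from $X$ through $X\cap X'$ to $X'$, and there are at most $\binom{19}{2}<360$ of them. So let $n\ge20$. By Corollary \ref{cor:hypergraph} with $k=2$ and Lemma \ref{lem:lift}, it suffices to find a frame $(C,A,r)$ such that $A$ contains two disjoint edges and
\[
r+|C|\,(|A|-r)\le15m.
\]
If an obstruction with at most $5m$ edges contains two disjoint edges, its frame will do. We may therefore assume that every obstruction with at most $5m$ edges is a star or a triangle.

\medskip
\noindent\textbf{Case 1:} \emph{A star with $m$ edges is an obstruction.}
Put $\Delta=m-1$, and note that $n\ge\Delta+2$. A graph with at most $5m$ edges and maximum degree at most $\Delta$ is a member, provided that it is triangle-free or that $m\ge4$.

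Let $A$ be a $5$-cycle. If $\Delta\le4$, let $C$ consist of $\Delta-1$ pendant edges at each cycle vertex, with distinct new leaves. This takes $5\Delta\le20$ vertices and creates no triangle. If $\Delta\ge5$, let $C$ consist of the five chords of the cycle and all edges between the cycle and $\Delta-3$ further vertices. This takes $\Delta+2$ vertices.

In both cases $|C|\le5(\Delta-1)$, each cycle vertex has degree $\Delta-1$ in $C$, and all other vertices have degree at most $\Delta$. So $C$ together with a matching of $A$ is a member. But $C$ together with two adjacent edges of $A$ contains a star with $m$ edges. By Lemma \ref{lem:frames}, $(C,A,2)$ is a frame, and $2+3|C|\le15m$.

\medskip
\noindent\textbf{Case 2:} \emph{No star with $m$ edges is an obstruction.}
Then the smallest obstruction is a triangle, $m=3$, and stars with three edges are members. So every triangle-free graph with at most $15$ edges and maximum degree at most $3$ is a member. By Lemma \ref{lem:frames}, the heptagon gives a frame $(C,A,3)$, and $3+7\cdot4\le15m$.
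\end{proof}

In particular, the polytopes of a proper subgraph-closed class have bounded circuit diameter over all $n$. The dependence on $m$ cannot be improved, even if all circuits are allowed.

\begin{proposition}\label{prop:lower}
Let $2\le m\le\binom n2$, and let $\cP$ consist of the graphs with fewer than $m$ edges. Then $P(\cP)$ has circuit diameter at least $m-1$.
\end{proposition}

\begin{proof}
We have $P(\cP)=\{\vx\in[0,1]^E:\vx(E)\le m-1\}$. Up to sign, every facet normal is a unit vector or the all-ones vector. So every circuit is, up to sign, a unit vector or a difference of two unit vectors. A circuit step therefore changes $\vx(E)$ by at most $1$, and it takes at least $m-1$ steps to get from $\mathbf 0$ to a member with $m-1$ edges.
\end{proof}

\section{Conclusion and Final Remarks}\label{sec:conclusion}

We have shown that the bounded circuit diameters of matching and forest polytopes follow from three features alone: the family is closed under subgraphs, it is invariant under relabeling the vertices, and it omits some graph. If the members can also have arbitrarily many edges, then eight steps along 0/1 circuits suffice for all large $n$.

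The full symmetry of the complete graph matters. The matchings of $K_{n,n}$ have obstructions with two edges, but the circuits of their polytope are alternating paths and cycles (see, e.g., \cite{dks}). Each step changes $\vx(E)$ by at most $1$, so the circuit diameter is at least $n$. What is missing there are the odd cycles used in Lemma \ref{lem:gadget}.

Several questions remain open. First, the best constant in Corollary \ref{cor:classes} lies between $3$ and $8$, where the lower bound comes from forests \cite[Section~4.3]{bcklm}. We do not know its value, nor whether $10^{40m^2}$ can be replaced by a polynomial in $m$. Second, for $k$-uniform hypergraphs with $k\ge3$, Corollary \ref{cor:hypergraph} settles every class that has an obstruction with two disjoint edges. We have not settled the classes in which all obstructions are intersecting families. Finally, our walks pass through very sparse graphs and are in general not monotone with respect to an objective function. For circuit augmentation, it would be valuable to know whether monotone walks of bounded length exist in the same generality.

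\end{document}
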